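# Policy Learning for the Worst-Case Wasserstein Linear Quadratic Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze policy gradient for finite horizon linear–quadratic control when the conditional noise laws range over a Wasserstein ambiguity set of arbitrary radius. The convergence theorem of Zhang, Zhang and Wu freezes the noise moments at their empirical values, whereas we minimize the worst-case cost itself. We prove that gradient descent with a constant stepsize converges linearly, from every initial affine policy, to a policy that is minimax optimal among all causal randomized policies. The same rate holds for a single-loop method that updates the gains and the transport multipliers together. The inverse stepsize and inverse rate are explicit polynomials in the problem data. We also bound the excess cost under the true noise law. Examples show that the theorem fails for frozen moments, for a fixed Wasserstein penalty, and for an adversary restricted to i.i.d. noise.

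## 1. Introduction

When the noise law of a linear–quadratic (LQ) problem is known, a Riccati recursion yields the optimal affine feedback. In practice the law is estimated from samples, and the controller should be protected against estimation error.

Wasserstein distributionally robust optimization provides such protection [1]. Kim and Yang [2] solved the minimax LQ problem with a Wasserstein penalty and derived a guaranteed cost for a prescribed radius. For Gaussian and elliptical centers, optimal affine policies can be computed by Frank–Wolfe methods [3, 4]. Falconi, Ferrante and Zorzi [5] treat stagewise relative entropy constraints by coordinate descent on time-varying multipliers.

Policy gradient methods instead update the feedback directly. For a fixed noise law they converge globally and linearly [6, 7], and bounds polynomial in the horizon are known [8]. For LQ games with a fixed penalty on the adversary, nested natural gradient methods converge globally [9, 10]. Stationary points are globally optimal in mixed $\mathcal H_2/\mathcal H_\infty$ control [11]. The same holds in distributionally robust $\mathcal H_2$ synthesis with i.i.d. zero-mean noise, where the nominal gain is already optimal [12]. For Wasserstein robust Markov decision processes, Hafsi et al. [13] derive policy gradient formulas and prove directional stationarity of accumulation points in finite models.

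The closest result is Theorem 3.14 of Zhang, Zhang and Wu [14], which gives linear convergence for affine policies in a Wasserstein setting. Its objective is evaluated at the empirical noise moments. That objective does not depend on the radius, and its minimizer is the nominal controller. In addition, the stepsize bound in [14, Lemma 3.12] decays exponentially in the horizon when a closed-loop matrix has norm above one.

**Contributions.** Theorem 3.10 proves global linear convergence for the worst-case cost, with the policy class of [14], any radius, and polynomial constants. It covers exact gradient descent and a single-loop method that uses one backward and one forward pass per iteration. To our knowledge, this is the first global rate for policy gradient in LQ control under a Wasserstein constraint that lets the adversary move the noise mean. Corollary 3.11 bounds the true excess cost by the optimization error plus a term quadratic in the radius.

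We follow the plan of [6, 7], which combines gradient domination with a descent estimate. Two ingredients are new. One is a domination inequality that is joint in the gains and multipliers (Lemma 3.3). The other shows that an adversary with moderate transport cost faces a uniformly concave problem (Lemma 3.4).

**Notations and Organization.** We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $L^2$ norm of a random vector. For random vectors, $\langle y,y'\rangle_\Lambda=\mathbb E[y^\top\Lambda y']$ and $\|y\|_\Lambda^2=\langle y,y\rangle_\Lambda$, with the subscript omitted when $\Lambda=I$. Frobenius norms and inner products of matrix sequences are those of the stacked matrices. Section 2 sets up the problem, Section 3 proves convergence, Section 4 gives examples, and Section 5 concludes.

## 2. Problem Setup

### 2.1. Classical LQ Problem

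Consider
$$x_{t+1}=A_tx_t+B_tu_t+D_tw_t,\qquad t=0,\dots,T-1,$$
with $x_t\in\mathbb R^m$, $u_t\in\mathbb R^n$, $w_t\in\mathbb R^k$, and a square integrable $x_0\sim\mathcal D$. The cost weights are $Q_0,\dots,Q_T$ and $R_0,\dots,R_{T-1}$. The nominal law $\widehat{\mathbb P}_t$ of $w_t$, typically an empirical measure, has mean $\bar w_t$ and covariance $S_t$.

**Assumption 2.1.** There are $q,r,\sigma>0$ such that $Q_t\succeq qI$, $R_t\succeq rI$ and $S_t\succeq\sigma I$ for all $t$. Moreover, $\ell:=q\min_t\|D_t\|^2>0$.

Singular $S_t$ is treated in Corollary 3.12. Adapting the augmentation of [14], set
$$\hat x_t=\begin{bmatrix}x_t\\1\end{bmatrix},\quad \hat A_t=\begin{bmatrix}A_t&D_t\bar w_t\\0&1\end{bmatrix},\quad \hat B_t=\begin{bmatrix}B_t\\0\end{bmatrix},\quad \hat D_t=\begin{bmatrix}D_t\\0\end{bmatrix},\quad \hat Q_t=\begin{bmatrix}Q_t&0\\0&q\end{bmatrix}.$$
The corner entry $q$ makes $\hat Q_t\succeq qI$ and adds the same constant $(T+1)q$ to every cost.

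Let $\Pi$ consist of all Borel policies $u_t=\pi_t(\zeta,x_0,w_0,\dots,w_{t-1})$, where $\zeta$ is an independent random seed. If $(x_0,w)$ has law $\mathbb Q$, the cost is
$$J(\pi,\mathbb Q)=\mathbb E|z|^2,\qquad z=\big((\hat Q_t^{1/2}\hat x_t)_{t\le T},\ (R_t^{1/2}u_t)_{t<T}\big).$$
An affine policy $K=(K_t)_{t<T}$ is given by $u_t=-K_t\hat x_t$. Put $A_t^K=\hat A_t-\hat B_tK_t$. The response of the closed loop to an extra input $a$ and an extra disturbance $d$ is
$$\dot x_0=0,\qquad \dot x_{t+1}=A_t^K\dot x_t+\hat B_ta_t+\hat D_td_t,\qquad \dot u_t=a_t-K_t\dot x_t. \tag{2.1}$$
The resulting change in $z$ is $\dot z=\Phi a+\Psi d$, where $\Phi$ and $\Psi$ are deterministic matrices depending on $K$.

### 2.2. LQ Problem with Unknown Noise Distribution

#### 2.2.1. The Ambiguity Set

Fix a radius $\varepsilon>0$ and a partition $I_1,\dots,I_p$ of $\{0,\dots,T-1\}$. Put $\rho_j=\varepsilon\sqrt{|I_j|}$. Let $\mathbb Q_t$ be the conditional law of $w_t$ given $(x_0,w_0,\dots,w_{t-1})$, and let $W_2$ be the 2-Wasserstein distance. Define
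$$\mathcal P=\Big\{\mathbb Q:\ x_0\sim\mathcal D,\ \ \sum_{t\in I_j}\mathbb E_{\mathbb Q}\,W_2^2(\mathbb Q_t,\widehat{\mathbb P}_t)\le\rho_j^2\ \text{ for all }j\Big\},$$
$$\mathcal R(\pi)=\sup_{\mathbb Q\in\mathcal P}J(\pi,\mathbb Q),\qquad \mathcal R^*=\inf_{\pi\in\Pi}\mathcal R(\pi).$$
The set $\mathcal P$ contains every product law whose noise marginals are within $\varepsilon$ of the nominal ones. For $p=T$, each stage has its own budget. For $p=1$, Proposition 3.2 identifies $\mathcal R(K)$, up to normalization, with the guaranteed cost of [2, 14] at the best penalty. Section 4.3 explains why we allow dependent noise.

#### 2.2.2. The Penalized Problem

Let $x_0,\xi_0,\dots,\xi_{T-1}$ be independent, with $\bar w_t+\xi_t\sim\widehat{\mathbb P}_t$. Let $\mathcal F_t$ be generated by $x_0,\xi_0,\dots,\xi_{t-1}$. Denote by $\mathcal V$ the space of square integrable $v=(v_t)_{t<T}$ such that $v_t\in\mathbb R^k$ is $\mathcal F_{t+1}$-measurable.

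Write $z(K,v)$ for the vector $z$ generated by $K$ and the noise $w=\bar w+\xi+v$. Then $z(K,v)=z(K,0)+\Psi v$. Since $z(K,0)$ is $\Psi\xi$ plus a function of $x_0$, the nominal cost satisfies
$$C(K):=\|z(K,0)\|^2\ge\sigma\|\Psi\|^2\ge\sigma\ell. \tag{2.2}$$

For $\lambda\in(0,\infty)^p$, let $\lambda_{(t)}=\lambda_j$ for $t\in I_j$, and let $\Lambda=\operatorname{diag}(\lambda_{(t)}I)$. Call $(K,\lambda)$ *feasible* if $\Psi^\top\Psi\prec\Lambda$. This is an open condition. Starting from $P_T=\hat Q_T$, define
$$\begin{aligned}H_t&=\lambda_{(t)}I-\hat D_t^\top P_{t+1}\hat D_t,& \Gamma_t&=H_t^{-1}\hat D_t^\top P_{t+1},\\ \tilde P_{t+1}&=P_{t+1}(I+\hat D_t\Gamma_t),& P_t&=\hat Q_t+K_t^\top R_tK_t+(A_t^K)^\top\tilde P_{t+1}A_t^K,\end{aligned} \tag{2.3}$$
and
$$F(K,\lambda)=\sum_j\lambda_j\rho_j^2+\mathbb E[\hat x_0^\top P_0\hat x_0]+\sum_t\operatorname{Tr}(\hat D_t^\top\tilde P_{t+1}\hat D_tS_t).$$
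If all $H_t\succ0$, then $\tilde P_{t+1}\succeq P_{t+1}\succeq qI$. The matrices $G_t:=I+\Gamma_t\hat D_t$ then satisfy
$$G_t=\lambda_{(t)}H_t^{-1}\succeq I,\quad G_t\ne I,\quad \lambda_{(t)}\ge\ell,\quad \hat D_t^\top\tilde P_{t+1}\hat D_t=\lambda_{(t)}(G_t-I). \tag{2.4}$$
The next lemma rests on the standard completion of squares for LQ games [2, 15].

**Lemma 2.2.**

(a) The pair $(K,\lambda)$ is feasible if and only if all $H_t\succ0$. In that case $\Lambda-\Psi^\top\Psi=U^\top HU$. Here $H=\operatorname{diag}(H_t)$, and $U$ is the unit lower triangular matrix defined by $(Ud)_t=d_t-\Gamma_tA_t^K\dot x_t$, with $a=0$ in (2.1).

(b) For a feasible pair,
$$F(K,\lambda)=\sum_j\lambda_j\rho_j^2+\max_{v\in\mathcal V}\big\{\|z(K,v)\|^2-\|v\|_\Lambda^2\big\}. \tag{2.5}$$
The maximizer is $v_t=\Gamma_ty_t$, where $y_t=A_t^K\hat x_t+\hat D_t\xi_t$.

(c) For a feasible pair, $\mathcal R(K)\le F(K,\lambda)$.

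(d) If $v\in\mathcal V$ and $\|v_{I_j}\|\le\rho_j$ for all $j$, then the law of $(x_0,\bar w+\xi+v)$ belongs to $\mathcal P$.

*Proof.* Whenever $H_t\succ0$, all vectors $y,v$ satisfy
$$(y+\hat D_tv)^\top P_{t+1}(y+\hat D_tv)-\lambda_{(t)}|v|^2=y^\top\tilde P_{t+1}y-|H_t^{1/2}(v-\Gamma_ty)|^2. \tag{2.6}$$

(a) If all $H_t\succ0$, take $y=A_t^K\dot x_t$ and $v=d_t$, add the stage costs, and sum over $t$. This gives the factorization, and hence feasibility.

Conversely, suppose the pair is feasible and $H_s\succ0$ for $s>t$. Take $d_s=0$ for $s<t$, any $d_t\ne0$, and $d_s=\Gamma_sA_s^K\dot x_s$ for $s>t$. Summing (2.6) over $s>t$ gives $d_t^\top H_td_t=d^\top(\Lambda-\Psi^\top\Psi)d>0$. Backward induction finishes the argument.

(b) Apply (2.6) with $y=y_t$ and $v=v_t$, add the stage costs, take expectations, and sum. This gives
$$\|z(K,v)\|^2-\|v\|_\Lambda^2=F(K,\lambda)-\sum_j\lambda_j\rho_j^2-\sum_t\|v_t-\Gamma_ty_t\|_{H_t}^2 .$$

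(c) Let $\mathbb Q\in\mathcal P$. For every value of $\xi_t$, (2.6) gives
$$\hat x_{t+1}^\top P_{t+1}\hat x_{t+1}\le y_t^\top\tilde P_{t+1}y_t+\lambda_{(t)}|w_t-\bar w_t-\xi_t|^2 .$$
Fix the past and integrate against an optimal coupling of $\mathbb Q_t$ and $\widehat{\mathbb P}_t$. Then take expectations, add the stage costs, sum, and use the budget constraints.

(d) The variable $\xi_t$ is independent of $(x_0,w_0,\dots,w_{t-1})$. Given this history, $(w_t,\bar w_t+\xi_t)$ is therefore a coupling of $\mathbb Q_t$ and $\widehat{\mathbb P}_t$. Thus $\mathbb E\,W_2^2(\mathbb Q_t,\widehat{\mathbb P}_t)\le\|v_t\|^2$. ∎

## 3. Gradient Dynamics and Convergence Analysis

At a feasible pair, $v$ now denotes the maximizer in (2.5), and $\hat x$ and $z$ denote the trajectory it generates. Put
$$\Sigma_t=\mathbb E[\hat x_t\hat x_t^\top],\qquad b_j=\|v_{I_j}\|,\qquad \mathcal E=\sum_j\lambda_j(b_j-\rho_j)^2 .$$
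These quantities come from one forward pass. With $\Xi_t=A_t^K\Sigma_t(A_t^K)^\top+\hat D_tS_t\hat D_t^\top$,
$$\Sigma_{t+1}=(I+\hat D_t\Gamma_t)\Xi_t(I+\hat D_t\Gamma_t)^\top,\qquad b_j^2=\sum_{t\in I_j}\operatorname{Tr}(\Gamma_t\Xi_t\Gamma_t^\top). \tag{3.1}$$
Since $v_t=(G_t-I)\xi_t+\Gamma_tA_t^K\hat x_t$ and $G_t\neq I$, we have $b_j>0$. By (2.5),
$$\|z\|^2=F+\sum_j\lambda_j(b_j^2-\rho_j^2). \tag{3.2}$$

### 3.1. Explicit Characterization of the Robust Policy Gradient

**Lemma 3.1 (Gradient Representation).** Let $(K,\lambda)$ be feasible, and set $E_t=R_tK_t-\hat B_t^\top\tilde P_{t+1}A_t^K$. Let $d\in\mathcal V$, and let each $a_t$ be square integrable and measurable with respect to $\mathcal F_t$ and $\zeta$. Then
$$\langle z,\Phi a+\Psi d\rangle=\langle v,d\rangle_\Lambda-\sum_t\langle E_t\hat x_t,a_t\rangle. \tag{3.3}$$
Moreover, $\nabla_{K_t}F=2E_t\Sigma_t$ and $\partial F/\partial\lambda_j=\rho_j^2-b_j^2$.

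*Proof.* From $\hat x_{t+1}=(I+\hat D_t\Gamma_t)y_t$ we obtain
$$P_{t+1}\hat x_{t+1}=\tilde P_{t+1}y_t,\qquad \hat D_t^\top P_{t+1}\hat x_{t+1}=\lambda_{(t)}v_t.$$
Since $\xi_t$ is centered and independent of $(\dot x_t,a_t)$,
$$\langle P_{t+1}\hat x_{t+1},\dot x_{t+1}\rangle=\langle\tilde P_{t+1}A_t^K\hat x_t,\ A_t^K\dot x_t+\hat B_ta_t\rangle+\lambda_{(t)}\langle v_t,d_t\rangle .$$
Add $\langle\hat Q_t\hat x_t,\dot x_t\rangle+\langle R_tu_t,\dot u_t\rangle$ to both sides. The right side becomes
$$\langle P_t\hat x_t,\dot x_t\rangle-\langle E_t\hat x_t,a_t\rangle+\lambda_{(t)}\langle v_t,d_t\rangle .$$
Summing over $t$ proves (3.3).

The function $F$ is smooth on the feasible set. Holding the process $v$ fixed in (2.5) gives a smooth minorant that touches $F$ at $(K,\lambda)$, so the two have the same gradient there. This gives the derivative in $\lambda$. The derivative in a direction $\Delta$ of $K$ is $2\langle z,\Phi a\rangle$ with $a_t=-\Delta_t\hat x_t$. By (3.3), it equals $\sum_t\operatorname{Tr}(2\Delta_t^\top E_t\Sigma_t)$. ∎

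The following is a multistage counterpart of Wasserstein duality [1, 16].

**Proposition 3.2.** For every $K$, we have $\mathcal R(K)=\min_\lambda F(K,\lambda)$, the minimum being over feasible $\lambda$. At a minimizer, $b_j=\rho_j$ for all $j$, and $\mathcal R(K)=\|z\|^2$. The function $\mathcal R$ is differentiable in $K$, and $\nabla\mathcal R(K)=\nabla_KF(K,\lambda)$ at that minimizer.

*Proof.* All large $\lambda$ are feasible. Along a minimizing sequence with $F\le c$, (2.4) gives
$$\ell\le\lambda_j\le c/\rho_j^2,\qquad \|G_t\|\le1+c/(\sigma\ell).$$
Thus the matrices $H_t=\lambda_{(t)}G_t^{-1}$ are uniformly positive definite. Along a convergent subsequence, (2.3) passes to the limit by backward induction, so a feasible minimizer exists.

At this minimizer, Lemma 3.1 gives $b_j=\rho_j$, and (3.2) gives $\|z\|^2=F$. For $K'$ near $K$, Lemma 2.2(c,d) yields
$$\|z(K',v)\|^2\le\mathcal R(K')\le F(K',\lambda).$$
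Both bounds are smooth and agree at $K'=K$, which proves the remaining claims. ∎

**Lemma 3.3 (Joint Gradient Domination).** At every feasible pair,
$$F(K,\lambda)-\mathcal R^*\le\mathcal E+\chi\sum_t\|E_t\hat x_t\|^2,\qquad \chi=\frac1r+\frac{\max_t\|K_t\|^2}{q}.$$

*Proof.* Rescale the adversary to its budget by setting $\tilde v_t=(\rho_j/b_j)v_t$ for $t\in I_j$. Let $\pi\in\Pi$ have $\mathcal R(\pi)<\infty$, and let $\hat x',u',z'$ be its trajectory under the noise $\bar w+\xi+\tilde v$. Lemma 2.2(d) gives $\|z'\|^2\le\mathcal R(\pi)$.

Put $d=\tilde v-v$ and $a_t=u_t'+K_t\hat x_t'$. Then $\dot z:=z'-z=\Phi a+\Psi d$, and (3.3) gives
$$\mathcal R(\pi)\ge\|z\|^2+2\langle v,d\rangle_\Lambda-2\sum_t\langle E_t\hat x_t,a_t\rangle+\|\dot z\|^2 .$$
By (3.2), the first two terms sum to
$$F+\sum_j\lambda_j\big(b_j^2-\rho_j^2+2b_j(\rho_j-b_j)\big)=F-\mathcal E .$$
Since $a_t=\dot u_t+K_t\dot x_t$, Cauchy–Schwarz gives $\|a\|^2\le\chi\|\dot z\|^2$. The last two terms therefore sum to at least $-\chi\sum_t\|E_t\hat x_t\|^2$. Take the infimum over $\pi$. ∎

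### 3.2. Perturbation Analysis of the Worst-Case Response

A gradient step must preserve feasibility. The next lemma supplies the necessary margin without estimating products of closed-loop matrices.

**Lemma 3.4 (Concavity Margin).** At every feasible pair,
$$\Lambda-\Psi^\top\Psi\succeq\Big(1+\frac{\|v\|_\Lambda}{\sqrt{\sigma\ell}}\Big)^{-2}\Lambda .$$

*Proof.* Let $G=\operatorname{diag}(G_t)$ and $Z=U^{-1}G$. We have $\xi_t+v_t=G_t\xi_t+\Gamma_tA_t^K\hat x_t$. Also, $\hat x_t$ is a function of $x_0$ plus the response (2.1) to $a=0$ and $d=\xi+v$. Hence $U(\xi+v)-G\xi$ is a function of $x_0$, and so is $v-(Z-I)\xi$. By independence,
$$\|v\|_\Lambda^2\ge\sigma\|\Lambda^{1/2}(Z-I)\|_F^2 .$$
Because $\Lambda\succeq\ell I$, it follows that $\|\Lambda^{1/2}Z\Lambda^{-1/2}\|\le1+\|v\|_\Lambda/\sqrt{\sigma\ell}$.

The matrix $G\succeq I$ commutes with $\Lambda$, so $H^{-1}=G\Lambda^{-1}\preceq G\Lambda^{-1}G$. Lemma 2.2(a) now gives
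$$\Lambda^{1/2}(\Lambda-\Psi^\top\Psi)^{-1}\Lambda^{1/2}\preceq\Lambda^{1/2}Z\Lambda^{-1}Z^\top\Lambda^{1/2}\preceq\Big(1+\frac{\|v\|_\Lambda}{\sqrt{\sigma\ell}}\Big)^2I .$$
Inverting proves the claim. ∎

Fix an arbitrary initial affine policy $K^0$, and define
$$\lambda_j^0=\frac{2C(K^0)}\sigma,\qquad F_0=2C(K^0)\Big(1+\frac{T\varepsilon^2}{\sigma}\Big),\qquad \theta=\frac{\sigma\ell}{30F_0}. \tag{3.4}$$
By (2.2), $\theta\le1/30$, and $2\Psi^\top\Psi\preceq\Lambda$ at $(K^0,\lambda^0)$. This pair is therefore feasible, and $\|z(K^0,v')\|^2\le2C(K^0)+\|v'\|_\Lambda^2$ for all $v'\in\mathcal V$. Thus $F(K^0,\lambda^0)\le F_0$.

Since $F_0\ge\sigma\ell$ and $(1+\sqrt8)^2<15$, Lemma 3.4 shows that every feasible pair satisfies
$$\|v\|_\Lambda^2\le8F_0\quad\Longrightarrow\quad\Lambda-\Psi^\top\Psi\succeq2\theta\Lambda. \tag{3.5}$$
Call a feasible pair *regular* if $F\le F_0$ and $\|v\|_\Lambda^2\le8F_0$. At such a pair, (3.2) gives $\|z\|^2\le9F_0$.

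The next assumption is the counterpart of the nondegeneracy hypothesis in [7, 14].

**Assumption 3.5.** There is $\sigma_X>0$ such that $\Sigma_t\succeq\sigma_XI$ for $0\le t\le T$ at every regular pair.

It holds automatically when the initial covariance is nonsingular and each $D_t$ has full row rank.

**Lemma 3.6.** If $\operatorname{Cov}(x_0)\succeq\gamma I$ and $\sigma D_tD_t^\top\succeq\gamma I$ for all $t$, with $\gamma>0$, then Assumption 3.5 holds with $\sigma_X=q\gamma/(9F_0)$.

*Proof.* The vector $x_{t+1}-D_tG_t\xi_t$ is $\mathcal F_t$-measurable, so $\operatorname{Cov}(x_{t+1})\succeq\sigma D_tG_t^2D_t^\top\succeq\gamma I$. With $\mu_t=\mathbb Ex_t$, block inversion gives
$$\Sigma_t^{-1}=[I,\,-\mu_t]^\top\operatorname{Cov}(x_t)^{-1}[I,\,-\mu_t]+\operatorname{diag}(0,\dots,0,1).$$
Hence $\gamma\|\Sigma_t^{-1}\|\le1+|\mu_t|^2+\gamma\le\operatorname{Tr}\Sigma_t\le9F_0/q$. ∎

From now on Assumption 3.5 is in force, and
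$$h=\max_t\|R_t\|+\frac{9F_0}{\sigma_X}\max_t\|B_t\|^2 .$$

**Lemma 3.7 (Perturbation of the Gains).** Let $(K,\lambda)$ be regular, and let $K'=K+\Delta$ have disturbance response matrix $\Psi'$. There is a deterministic matrix $X$ with $\|X\|\le\sqrt{h/q}\,\|\Delta\|_F$ such that, for all $v'\in\mathcal V$,
$$(I+X)z(K',v')=z(K,v'),\qquad (I+X)\Psi'=\Psi,\qquad \langle\nabla_KF,\Delta\rangle_F=-2\langle z,Xz\rangle .$$
In particular, $\|\nabla_KF\|_F\le18F_0\sqrt{h/q}$.

*Proof.* For a vector $z'$ with state blocks $z_t'$, define $Xz'=\Phi(\Delta_t\hat Q_t^{-1/2}z_t')_{t<T}$. The policy $K'$ is the policy $K$ with the extra input $-\Delta_t\hat x_t'$. This holds for every initial state and noise path, which gives the first two identities. The third follows from Lemma 3.1.

By (2.6), $\operatorname{Tr}(P_t\Sigma_t)$ is at most the expected cost of stage $t$ plus $\operatorname{Tr}(P_{t+1}\Sigma_{t+1})$. Therefore
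$$\sigma_X\|P_t\|\le\operatorname{Tr}(P_t\Sigma_t)\le\|z\|^2\le9F_0.$$
Since $\tilde P_s\succeq P_s$ for all $s$, an input supported at time $t$ satisfies
$$|\Phi a|^2\le a_t^\top(R_t+\hat B_t^\top P_{t+1}\hat B_t)a_t\le h|a_t|^2 .$$
Thus $|Xz'|\le\sqrt{h/q}\sum_t\|\Delta_t\||z_t'|\le\sqrt{h/q}\,\|\Delta\|_F|z'|$. The gradient bound follows from the third identity. ∎

### 3.3. Convergence and Complexity Guarantees

The single-loop method computes (2.3) and (3.1) at the current pair. If $\sum_j\lambda_jb_j^2>8F_0$, it sets
$$K'=K,\qquad\lambda'=(1+\theta)\lambda. \tag{3.6}$$
Otherwise it sets
$$K_t'=K_t-2\eta E_t\Sigma_t,\qquad \lambda_j'=\lambda_j\Big(1+\frac\theta3\cdot\frac{b_j-\rho_j}{b_j+\rho_j}\Big). \tag{3.7}$$
The stepsize is any constant with
$$0<\eta\le\bar\eta:=\frac{q\theta}{400hF_0}. \tag{3.8}$$
We treat the two kinds of step separately.

**Lemma 3.8.** Let $(K,\lambda)$ be feasible, with $F\le F_0$ and $\|v\|_\Lambda^2>8F_0$. Then (3.6) gives a feasible pair, and $F(K,\lambda')\le F(K,\lambda)-\theta F_0$.

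*Proof.* For $s\in[1,1+\theta]$, the pair $(K,s\lambda)$ is feasible. Let $v^s$ be its maximizer. We claim that $\|v^s\|_\Lambda^2>2F_0$.

Suppose not. Then (3.5) applies at $(K,s\lambda)$ and yields
$$\Lambda-\Psi^\top\Psi\succeq(2\theta s-(s-1))\Lambda\succeq\theta\Lambda.$$
Put $d=v-v^s$. Apply (3.3) with $a=0$ at both pairs and subtract. Since $z(K,v)-z(K,v^s)=\Psi d$, we obtain
$$\theta\|d\|_\Lambda^2\le\|d\|_\Lambda^2-\|\Psi d\|^2=(s-1)\langle v^s,d\rangle_\Lambda\le\theta\|v^s\|_\Lambda\|d\|_\Lambda .$$
Hence $\|v\|_\Lambda^2\le4\|v^s\|_\Lambda^2\le8F_0$, a contradiction.

By the claim and Lemma 3.1,
$$\frac{d}{ds}F(K,s\lambda)=\sum_j\lambda_j\rho_j^2-\|v^s\|_\Lambda^2\le-F_0.$$
Integrate over $s\in[1,1+\theta]$. ∎

**Lemma 3.9.** At a regular pair, (3.7) gives a feasible pair, and
$$F(K',\lambda')\le F(K,\lambda)-\frac\eta2\|\nabla_KF\|_F^2-\frac\theta6\mathcal E .$$

*Proof.* Put $\Delta=-\eta\nabla_KF$ and $\nu=\sqrt{h/q}\,\|\Delta\|_F$. Lemma 3.7 gives $\nu\le18\eta hF_0/q\le\theta/6$. With $X$ from that lemma, let $Y=(I+X)^{-\top}(I+X)^{-1}-I$. The Neumann series gives
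$$\|Y\|\le(1-\nu)^{-2}-1\le3\nu\le\theta/2,\qquad \|Y+X+X^\top\|\le(1-\nu)^{-2}-1-2\nu\le4\nu^2 .$$
Since $\Psi'^\top\Psi'=\Psi^\top(I+Y)\Psi$, (3.5) yields
$$\Lambda'-\Psi'^\top\Psi'\succeq(2\theta-\theta/3-\theta/2)\Lambda\succ0 .$$
Thus the new pair is feasible.

Let $d\in\mathcal V$, $e=\|d\|_\Lambda$, and $c_j=(b_j-\rho_j)/(b_j+\rho_j)$. At $(K',\lambda')$, the expression in (2.5) evaluated at $v+d$ is the sum of
$$\begin{aligned}\mathrm I&=\sum_j\lambda_j\rho_j^2+\|z+\Psi d\|^2-\|v+d\|_\Lambda^2,\\ \mathrm{II}&=\langle z+\Psi d,\ Y(z+\Psi d)\rangle,\\ \mathrm{III}&=\frac\theta3\sum_j\lambda_jc_j\big(\rho_j^2-\|(v+d)_{I_j}\|^2\big).\end{aligned}$$
By (3.3) and (3.5),
$$\mathrm I=F-e^2+\|\Psi d\|^2\le F-2\theta e^2.$$
By Lemma 3.7 and $\|\Psi d\|\le e$,
$$\mathrm{II}\le-\eta\|\nabla_KF\|_F^2+4\nu^2\|z\|^2+6\nu\|z\|e+\frac\theta2e^2 .$$
Since $|c_j|\le1$ and $|c_j|b_j\le|b_j-\rho_j|$,
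$$\mathrm{III}\le\frac\theta3\big(-\mathcal E+2e\sqrt{\mathcal E}+e^2\big)\le-\frac\theta6\mathcal E+\theta e^2 .$$
The terms containing $e$ sum to $6\nu\|z\|e-\theta e^2/2\le18\nu^2\|z\|^2/\theta$. Finally, (3.8) gives
$$\Big(4+\frac{18}\theta\Big)\nu^2\|z\|^2\le\frac{171hF_0}{q\theta}\,\eta^2\|\nabla_KF\|_F^2\le\frac\eta2\|\nabla_KF\|_F^2 .$$
Maximizing over $d$ proves the lemma. ∎

**Theorem 3.10 (Global Convergence for the Worst-Case Cost).** Let the radius, the partition and the initial policy $K^0$ be arbitrary. Suppose Assumptions 2.1 and 3.5 hold. Choose $\lambda^0,F_0,\theta$ by (3.4) and $\eta$ by (3.8), and put
$$\alpha=\frac{\eta\,q\,r\,\sigma_X^2}{5F_0}.$$

(i) The iterates of (3.6)–(3.7) are feasible, and for all $N\ge0$,
$$0\le\mathcal R(K^N)-\mathcal R^*\le F(K^N,\lambda^N)-\mathcal R^*\le(1-\alpha)^N(F_0-\mathcal R^*).$$

(ii) Exact gradient descent $K^{i+1}=K^i-\eta\nabla\mathcal R(K^i)$ satisfies
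$$\mathcal R(K^N)-\mathcal R^*\le(1-\alpha)^N(\mathcal R(K^0)-\mathcal R^*).$$

(iii) For either method, the gains converge geometrically to an affine policy $K^*$ with $\mathcal R(K^*)=\inf_{\pi\in\Pi}\mathcal R(\pi)$.

In particular, with $\eta=\bar\eta$, either method has $\mathcal R(K^N)-\mathcal R^*\le\delta$ whenever
$$N\ge\frac{60000\,hF_0^3}{q^2r\,\sigma\ell\,\sigma_X^2}\,\log\frac{F_0}{\delta}.$$

*Proof.* At a regular pair,
$$r\sigma_X\|K_t\|^2\le\|z\|^2\le9F_0,\qquad q\sigma_X\le\operatorname{Tr}(P_0\Sigma_0)\le F_0 .$$
Hence $\chi\le10F_0/(qr\sigma_X)$. Also, $\|E_t\hat x_t\|^2\le\|2E_t\Sigma_t\|_F^2/(4\sigma_X)$. Lemma 3.3 therefore gives
$$\alpha(F-\mathcal R^*)\le\alpha\mathcal E+\frac\eta2\|\nabla_KF\|_F^2 .$$
If $\mathcal R(K)\le F_0$, the minimizer in Proposition 3.2 gives a regular pair, because there $\|v\|_\Lambda^2=\sum_j\lambda_j\rho_j^2\le F$. In particular, regular pairs exist, and so
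$$\alpha\le\frac\theta{2000}\cdot\frac rh\Big(\frac{q\sigma_X}{F_0}\Big)^2\le\frac\theta6 .$$
By Lemma 3.9, a step (3.7) from a regular pair lowers $F$ by at least $\alpha(F-\mathcal R^*)$. By Lemma 3.8, a step (3.6) lowers it by at least $\theta F_0\ge\alpha(F-\mathcal R^*)$. Both steps preserve feasibility and the bound $F\le F_0$. Induction and Lemma 2.2(c) prove (i).

For (ii), apply (3.7) at $K^i$ and its minimizing multiplier. By Proposition 3.2 the new gain is $K^{i+1}$, and
$$\mathcal R(K^{i+1})\le F(K^{i+1},\lambda')\le\mathcal R(K^i)-\alpha(\mathcal R(K^i)-\mathcal R^*).$$

For (iii), Lemma 3.9 gives $\|K^{i+1}-K^i\|_F^2\le2\eta(1-\alpha)^iF_0$ for both methods. The gains therefore converge geometrically. Their limit attains $\mathcal R^*$ because $\mathcal R$ is continuous in $K$. ∎

Under the conditions of Lemma 3.6 and with $\eta=\bar\eta$, the quantity $1/\alpha$ is a polynomial of degree at most seven in $F_0$. The horizon and the radius enter it only through $F_0$. It does not depend on the partition, and it stays bounded as $\varepsilon\downarrow0$.

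We next consider the true cost. Let the true disturbances be independent of each other and of $x_0$, with laws $\mathbb P_t$. Write $J_{\mathbb P}$ for the cost under these laws and $J_{\mathbb P}^*$ for its minimum over $\Pi$. The hypothesis below holds with probability at least $1-\beta$ when the radius is calibrated to that confidence level, as in [1, 14].

**Corollary 3.11 (Out-of-Sample Cost).** In Theorem 3.10(i), suppose $W_2(\mathbb P_t,\widehat{\mathbb P}_t)\le\varepsilon$ for all $t$. Then $J_{\mathbb P}(K^N)\le F(K^N,\lambda^N)$ for every $N$. If also $25T\varepsilon^2\le\sigma$, then
$$J_{\mathbb P}(K^N)-J_{\mathbb P}^*\le8(1-\alpha)^NF_0+2500\,\frac{T\varepsilon^2}{\sigma}\,J_{\mathbb P}^* .$$

*Proof.* The true law belongs to $\mathcal P$, which gives the first claim.

By classical LQ theory, an affine policy $K_{\mathbb P}$ attains $J_{\mathbb P}^*$. Under the true noise $w$, let $f$ and $f+g$ be the vectors $z$ generated by $K_{\mathbb P}$ and $K^N$. For every real $s$, the vector $f+sg$ is generated by a policy in $\Pi$. Optimality gives $\langle f,g\rangle=0$, so $\|g\|^2=J_{\mathbb P}(K^N)-J_{\mathbb P}^*$.

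Couple $w_t$ optimally with $\bar w_t+\xi_t$, independently across stages and of $x_0$. Let $w'=\bar w+\xi+v$ be the worst-case noise for $K_{\mathbb P}$ from Proposition 3.2. Then $\|w'-w\|\le2\varepsilon\sqrt T$. Every unit projection of $w_t$ has standard deviation at least $\sqrt\sigma-\varepsilon\ge\frac45\sqrt\sigma$, so $\operatorname{Cov}(w)\succeq\frac{16}{25}\sigma I$.

Both $f$ and $g$ are affine in $(x_0,w)$. The linear part of $f$ in $w$ thus has norm at most $5\|f\|/(4\sqrt\sigma)$, and likewise for $g$. Their values $f',g'$ at $w'$ satisfy
$$\|f'-f\|\le\omega\|f\|,\qquad\|g'-g\|\le\omega\|g\|,\qquad\omega=\tfrac52\varepsilon\sqrt{T/\sigma}\le\tfrac12 .$$
Since $\|f'\|^2=\mathcal R(K_{\mathbb P})\ge\mathcal R^*$,
$$\mathcal R(K^N)-\mathcal R^*\ge\|f'+g'\|^2-\|f'\|^2\ge\tfrac14\|g\|^2-5\omega\|f\|\|g\|\ge\tfrac18\|g\|^2-50\omega^2J_{\mathbb P}^* .$$
Now apply Theorem 3.10(i). ∎

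Empirical covariances are singular when there are at most $k$ samples. Smoothing the centers then gives a guarantee polynomial in the inverse accuracy.

**Corollary 3.12 (Singular Covariances).** Suppose $Q_t,R_t\succ0$, $\operatorname{Cov}(x_0)\succ0$, and each $D_t$ has full row rank, but allow any $S_t\succeq0$. For $\tau\in(0,1)$, run the single-loop method with centers $\widehat{\mathbb P}_t*\mathcal N(0,\tau^2\varepsilon^2I/k)$, radius $(1+\tau)\varepsilon$, and $\sigma=\tau^2\varepsilon^2/k$. With $\alpha$ and $F_0$ those of this run, the original problem satisfies
$$\mathcal R(K^N)\le\Big(\frac{1+\tau}{1-\tau}\Big)^2\mathcal R^*+(1-\alpha)^NF_0 .$$

*Proof.* Let $\mathcal R_\pm$ be the worst-case costs for the smoothed centers and radii $(1\pm\tau)\varepsilon$. Each center moves by at most $\tau\varepsilon$ in $W_2$. The triangle and Minkowski inequalities give $\mathcal R_-\le\mathcal R\le\mathcal R_+$ on $\Pi$.

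By Proposition 3.2, $\mathcal R_+(K)\le(\frac{1+\tau}{1-\tau})^2\mathcal R_-(K)$ for affine $K$. By Lemma 3.6 and Theorem 3.10(iii), an affine policy minimizes $\mathcal R_-$ over $\Pi$. Hence $\inf_\Pi\mathcal R_+\le(\frac{1+\tau}{1-\tau})^2\mathcal R^*$. Apply Theorem 3.10(i) to $\mathcal R_+$. ∎

## 4. Examples

Three other objectives appear in [14]: the cost with frozen moments, the cost with a fixed penalty, and the worst case over i.i.d. laws. None of them can replace $\mathcal R$ in Theorem 3.10. The examples are scalar, $x_0$ is uniform on $\{\pm1\}$, and we omit the constant $(T+1)q$.

### 4.1. Frozen Moments

Let $T=1$, let all coefficients equal one, and let the nominal noise be uniform on $\{\pm1\}$. The policy $u_0=-\kappa x_0$ has
$$\mathcal R=1+\kappa^2+\Big(\sqrt{(1-\kappa)^2+1}+\varepsilon\Big)^2 .$$
The cost with frozen moments is minimized at $\kappa=1/2$, which is not stationary for $\mathcal R$ at any $\varepsilon>0$. Comparison with $\kappa=1$ shows that its robust suboptimality is at least $(\sqrt5-2)\varepsilon-\frac12$.

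### 4.2. A Fixed Penalty

Let $T\ge2$, $A_t=1/3$, $B_t=D_t=R_t=1$, $Q_t=5$ for $t<T$, and $Q_T=9$. Keep the same nominal noise and fix $\lambda=12$. At $K=0$, the state entries of (2.3) and (3.1) are
$$P_t=9,\qquad\tilde P_{t+1}=36,\qquad\Sigma_{t+1}=\tfrac{16}9\Sigma_t+16,$$
and $E_t=[-12,\ 0]$. The penalized worst-case cost is only $9+36T$.

A gradient step with $\eta\ge\frac18(9/16)^{T-1}$ makes the last gain at least $3$. Then $P_{T-1}\ge14>\lambda$, and the penalized cost becomes infinite. A constant stepsize for this fixed penalty must therefore be exponentially small in $T$. On the same system, (3.8) is inverse polynomial in $T$, because $C(0)=O(T)$.

### 4.3. An Adversary Restricted to i.i.d. Noise

Let $\mathcal R_{\rm iid}$ be the worst-case cost over i.i.d. noises whose common law is within $\varepsilon$ of $\widehat{\mathbb P}$.

**Proposition 4.1.** Under Assumption 2.1 and the conditions of Lemma 3.6, $\mathcal R_{\rm iid}$ can have a local minimum over affine policies that is not global.

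*Proof.* Take $T=4$, $(A_t)=(0,0,0,1)$, $(B_t)=(0,1,1,0)$, $D_t=1$ and $Q_4=1$. Let all other weights equal a small $s>0$. Let $\widehat{\mathbb P}$ be uniform on $\{\pm s\}$, and let $\varepsilon=1+s$. If $u_1$ and $u_2$ have slopes $a$ and $b$ in the current state, then
$$x_4=ab\,w_0+b\,w_1+w_2+w_3+\text{constant}.$$
The ball contains the point masses at $\pm1$ and their average. Hence
$$\mathcal R_{\rm iid}\ge\phi(a,b):=\max\{b^2(a^2+1)+2,\ (b(a+1)+2)^2\}.$$
Every law in the ball has second moment at most $(1+2s)^2$. When all other gains and offsets vanish, it follows that $\mathcal R_{\rm iid}\to\phi(a,b)$ as $s\downarrow0$.

On $a=-1$ we have $\phi\ge4$. On $a\le-1$, writing $y=-b(a+1)$ gives
$$\phi\ge\max\{y^2+2,(2-y)^2\}\ge9/4.$$
On the other hand, $\phi(-3,\frac14)=\frac{21}8<4$ and $\phi(1,-\frac3{10})=2.18<\frac94$.

The function $\mathcal R_{\rm iid}$ is continuous, since the cost is polynomial in the gains and in two bounded moments. It is coercive because it dominates $C$. Indeed, a bound on $C$ bounds the nominal $\mathbb Ex_t^2$ and $\mathbb Eu_t^2$, and $\operatorname{Var}(x_t)\ge s^2$ then bounds all slopes and offsets.

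For small $s$, the minimum over the half-space $a\le-1$ is therefore attained in its interior, with value at least $9/4$. The global minimum is below $9/4$. ∎

## 5. Conclusion

Policy gradient solves the Wasserstein minimax LQ problem at a global linear rate, for every radius and every initial affine policy. The multipliers can be learned in the same loop as the gains, and each iterate carries a valid bound on its worst-case cost. Like the theorem of [14], ours uses exact gradients and imposes no constraints on the controls. We do not claim that the polynomial degree is optimal, and we leave sampled gradients and partial observation open.

## References

[1] P. Mohajerin Esfahani, D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.* 171, 2018.

[2] K. Kim, I. Yang. Distributional robustness in minimax linear quadratic control with Wasserstein distance. *SIAM J. Control Optim.* 61, 2023.

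[3] B. Taşkesen, D. Iancu, Ç. Koçyiğit, D. Kuhn. Distributionally robust linear quadratic control. arXiv:2305.17037.

[4] J. Nylöf, D. Kuhn, J. Lygeros, G. Ferrari-Trecate. Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise. arXiv:2609.27653.

[5] L. Falconi, A. Ferrante, M. Zorzi. Distributionally robust LQG control under distributed uncertainty. arXiv:2306.05227.

[6] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

[7] B. Hambly, R. Xu, H. Yang. Policy gradient methods for the noisy linear quadratic regulator over a finite horizon. *SIAM J. Control Optim.* 59, 2021.

[8] X. Chen, Y. Hu, M. Zhao. Landscape of policy optimization for finite horizon MDPs with general state and action. arXiv:2409.17138.

[9] K. Zhang, X. Zhang, B. Hu, T. Başar. Derivative-free policy optimization for linear risk-sensitive and robust control design. arXiv:2101.01041.

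[10] J. Wu, A. Barakat, I. Fatkhullin, N. He. Learning zero-sum linear quadratic games with improved sample complexity and last-iterate convergence. arXiv:2309.04272.

[11] C.-F. Pai, Y. Watanabe, Y. Tang, Y. Zheng. Policy optimization of mixed H2/H-infinity control: benign nonconvexity and global optimality. arXiv:2603.04843.

[12] A. Sharifi Kolarijani, P. Mohajerin Esfahani, T. Keviczky, M. A. Sharifi Kolarijani. Benign geometry and distributional robustness of $\mathcal H_2$ synthesis. arXiv:2609.24421.

[13] Y. Hafsi, S. Mekkaoui, H. Pham, K. Yan. Policy gradient learning for distributionally robust Markov decision processes under Wasserstein ambiguity. arXiv:2606.27610.

[14] H. Zhang, W. Zhang, X. Wu. Policy learning for perturbance-wise linear quadratic control problem. arXiv:2511.07388.

[15] T. Başar, P. Bernhard. *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

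[16] J. Blanchet, K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44, 2019.
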